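# TIPPING POINTS AND EXPONENTIALLY FAST IDENTIFICATION IN PERFORMATIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In performative reinforcement learning, the environment responds to the occupancy of the deployed policy. For a weak exponential-tilt response, information accumulates at most linearly, and along some directions it can stay bounded. We ask whether a strong response can be learned *faster*. For almost every model with at least three actions, in an environment that can be reset and that follows its current equilibrium while it can, there are exactly two cases. If equilibria can be selected continuously in the policy, the optimal error after $T$ deployments is of order $T^{-1/2}$. If they cannot, it is $e^{-\Theta(T)}$, in every direction of the transition response at once. The reason is a rigidity theorem: an arbitrarily small piece of the surface of policies at which the environment tips locally determines the whole transition model. A learner that records only whether the environment tipped attains the exponential rate without knowing the response design. With a known design, it also attains logarithmic regret without observing rewards.

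## 1 INTRODUCTION

A performative MDP changes with the policy deployed in it (Mandal et al., 2023). Anonymous (2026) characterize what deployments reveal when the change is an exponential tilt. Directions exposed by the pairs that stay visited gain information linearly, and the others form a *blind subspace*. For a tilt driven by the occupancy it induces, their analysis needs a weak response, so that the Jacobian of a fixed-point equation stays invertible (their Appendix M).

We ask what a learner can gain where that Jacobian is singular. There an equilibrium can disappear, and a small change of policy *tips* the environment into a distant one. A tip is visible from a constant amount of data, so bisection locates it very accurately. This alone measures only one number. A response can have hundreds of parameters, and the policies near one tipping point are almost identical, so one might expect most parameters to remain at the usual rate. We show that generically none does.

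**Contributions.**

- **What one tipping point identifies.** Tipping thresholds measured near a single policy form a local coordinate system for all $|S|^2(|S|-1)|A|$ parameters of the transition model (Theorem 1). With six states and three actions these are 540 parameters. A deterministic policy reveals at most 36 directions, and no single policy reveals more than 108.
- **Two rates, and nothing between them.** For almost every model, the local minimax error is $\Theta(T^{-1/2})$ in every direction or $e^{-\Theta(T)}$ in every direction. The existence of a continuous equilibrium selection decides which (Theorems 2 and 3). Both cases contain open sets of models (Proposition 3). The Lipschitz response usually assumed in this literature therefore falls in the statistically slower case.

## 2 SETTING

**Performative MDP.** We use the induced-occupancy model of Anonymous (2026). There are $n=|S|\ge2$ states and $|A|\ge3$ actions. The discount $\gamma\in(0,1)$ and the full-support initial distribution $\rho$ are known. A state occupancy $d$ induces

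$$
\begin{aligned}
P_{sa}(d)&=\operatorname{softmax}\Big(\log P_0(\cdot\mid s,a)+\sum_{j\le p}\epsilon_j\langle\phi_j,d\rangle B_j(s,a,\cdot)\Big),\\
r_d&=r_0-\kappa\sum_{j\le p}\epsilon_j\langle\phi_j,d\rangle W_j .
\end{aligned}
$$

Here $P_0$ has full support, and each $B_j(s,a,\cdot)$ lies in $X=\{\xi\in\mathbb R^n:\mathbf 1^\top\xi=0\}$. An *instance* is $(\rho,P_0,B,\phi,\epsilon)$, and "almost every" refers to Lebesgue measure on instances.

Since $\mathbf 1^\top d=1$, we can write $P_{sa}(d)=\operatorname{softmax}(Z_{sa}d)$ with

$$
Z_{sa}=\overline{\log P_0(\cdot\mid s,a)}\,\mathbf 1^\top+\sum_j\epsilon_jB_j(s,a,\cdot)\phi_j^\top ,
$$

where the bar denotes centring. We call $Z$ the *transition tensor*. It lies in the space $\mathcal Z$ of arrays of $n\times n$ matrices with columns in $X$, whose dimension is

$$D=n^2(n-1)|A|.$$

**Equilibria.** Let $\Pi$ be the polytope of stationary policies, of dimension $N=n(|A|-1)$. An *equilibrium* of $\pi$ is a distribution $d$ with

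$$
G(\pi,d):=(1-\gamma)\rho+\gamma\sum_{s,a}d(s)\pi(a\mid s)P_{sa}(d)-d=0. \tag{1}
$$

One exists by Brouwer's theorem, and the set $E$ of all such pairs $(\pi,d)$ is compact. The value of a pair is $J(\pi,d)=(1-\gamma)^{-1}\sum_{s,a}d(s)\pi(a\mid s)r_d(s,a)$. An equilibrium is *regular* if $\partial_dG:X\to X$ is invertible, and *singular* otherwise. A *continuous selection* assigns an equilibrium to every policy, continuously on $\Pi$.

**Which equilibrium is in force.** We make two assumptions.

- **(R) Reset.** A known incumbent policy $\pi_0$ has exactly one equilibrium $d_0$, which is regular. The environment starts there.
- **(I) Inertia.** If $d_{t-1}$ extends to a continuous path of regular equilibria over the segment from $\pi_{t-1}$ to $\pi_t$, then $d_t$ is the endpoint of that path. If $\pi_t=\pi_{t-1}$, then $d_t=d_{t-1}$. Otherwise $d_t$ is any equilibrium of $\pi_t$, possibly chosen adversarially.

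Both hold automatically for a weak response. By compactness and the implicit function theorem, (R) survives small changes of the model. The *incumbent's branch* $\Omega$ is the connected component of the regular equilibria that contains $(\pi_0,d_0)$.

**Observation model.** Deployment $t$ returns one on-policy trajectory of fixed length $H\ge1$, started from $\rho$, in the environment induced by $d_t$. Rewards carry $\mathcal N(0,\sigma_r^2)$ noise with $\sigma_r>0$. Our lower bounds allow the learner all of these data. Our algorithms use only the first transition of each trajectory.

## 3 TIPPING POINTS AND IDENTIFIABILITY

An equilibrium is singular exactly when, for some unit $\lambda\in X$,

$$\Psi(\pi,d,\lambda):=(G,\ \lambda^\top\partial_dG)=0\quad\text{in }X\times X^*.$$

We call it a *nondegenerate fold* if $\pi$ has full support and:

- **(F1)** $\ker\partial_dG$ is spanned by one vector $\xi$, and $\lambda^\top\partial_d^2G[\xi,\xi]\ne0$;
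- **(F2)** $\partial_\pi\Psi$ is onto.

A *tipping point* is a nondegenerate fold at the end of a path in $E$ that starts at $(\pi_0,d_0)$ and is otherwise regular. Write $F(P)=\operatorname{diag}(P)-PP^\top$. The first statement is the standard local description of a fold.

**Proposition 1** (Thresholds)**.** *Let $(\pi^*,d^*)$ be a nondegenerate fold of $Z$. There are a policy direction $e$, a ball $Y$ about $\pi^*$ in a hyperplane transverse to $e$, a neighbourhood $\mathcal U$ of $Z$, numbers $b,\delta>0$, and a smooth $\tau:Y\times\mathcal U\to(-b/2,b/2)$ with the following properties.*

*(i) For $|x|\le b$, consider the equilibria of $y+xe$ under $Z'$ that lie within $3\delta$ of $d^*$. They form two regular sheets over $x<\tau(y,Z')$. There is one, which is singular, at $x=\tau(y,Z')$. There are none for $x>\tau(y,Z')$. All of them lie within $\delta$ of $d^*$.*

*(ii) For $V\in\mathcal Z$, with $(\pi,d,\lambda)$ the singular solution on the line through $y$,*

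$$
\partial_Z\tau(y,Z)\,V=-\frac{h_V(\pi,d,\lambda)}{\lambda^\top\partial_\pi G\,e},\qquad
h_V=\gamma\sum_{s,a}d(s)\pi(a\mid s)\,\lambda^\top F(P_{sa}(d))V_{sa}d. \tag{2}
$$

**Rigidity.** Say that $Z$ has *independent slopes* if the linear forms $\xi\mapsto(Z_{sa}\xi)_i-(Z_{sa}\xi)_n$ on $X$, over all $(s,a)$ and $i<n$, are linearly independent over $\mathbb Q$. This holds for almost every instance, even when $p=1$.

**Theorem 1** (One tipping surface determines the model)**.** *Let $Z$ have independent slopes and a nondegenerate fold at $(\pi^*,d^*)$. Every neighbourhood of $\pi^*$ in $Y$ contains points $y_1,\dots,y_D$ such that*

$$Z'\mapsto\big(\tau(y_1,Z'),\dots,\tau(y_D,Z')\big)$$

*is a diffeomorphism near $Z$.*

The proof uses two features of the model. First, $\Psi$ and $h_V$ are affine in the policy, so a direction $V$ that moves no threshold forces certain determinants to vanish. Second, independent slopes make the transition probabilities algebraically independent of the occupancy. We may therefore evaluate the determinants at kernels that the environment never produces, chosen to isolate one pair at a time.

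**No other obstruction.** Generically, any failure of continuity supplies a tipping point.

**Proposition 2** (Generic alternative)**.** *For almost every instance, $Z$ has independent slopes, and $\epsilon\mapsto Z$ is injective if $p\le D$. If also (R) holds, then exactly one of the following is true.*

*(a) $\Omega$ is the graph of a smooth selection on all of $\Pi$.*

*(b) There is a tipping point, and there is no continuous selection.*

## 4 WHAT TIPPING BUYS, AND WHAT LIMITS IT

**Tipping search.** A *trial* at $(i,x)$ deploys $\pi_0$, follows a fixed finite route to $y_i-be$, and then holds $y_i+xe$ for a fixed number of rounds. It reports one bit: whether the estimated occupancy is within $2\delta$ of $d^*$. *Tipping search* uses these bits in a noise-tolerant bisection for each of the $D$ thresholds, then inverts the map in Theorem 1.

**Theorem 2** (Exponentially fast identification)**.** *Let $\mathcal C\subset\mathcal Z$ be a compact set of tensors, each satisfying (R) and having independent slopes and a tipping point. There are a neighbourhood $\mathcal U$ of $\mathcal C$, constants $c,C>0$ and a learner such that, for every environment obeying (I) and every $T$,*

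$$\sup_{Z\in\mathcal U}\mathbb E_Z\|\hat Z_T-Z\|\le Ce^{-cT}.$$

The set $\mathcal U$ is open in the full tensor space, so $P_0$, $B$, $\phi$ and $p$ need not be known.

**The optimal rate.** Now let only $\epsilon$ be unknown. For a parameter set $\Theta$ and a unit vector $v$, define

$$
\mathcal E_T(v,\Theta)=\inf_{\text{learners}}\ \sup_{\epsilon'\in\Theta}\ \sup_{\text{environments obeying (I)}}\mathbb E\,|v^\top(\hat\epsilon_T-\epsilon')| .
$$

**Theorem 3** (Dichotomy)**.** *Let $p\le D$. For almost every instance satisfying (R), and every sufficiently small closed ball $\Theta$ about $\epsilon$, there are $c,C>0$ such that the following hold for all unit $v$ and all $T\ge1$.*

*(a) If a continuous selection exists, then $cT^{-1/2}\le\mathcal E_T(v,\Theta)\le CT^{-1/2}$.*

*(b) If none exists, then $ce^{-CT}\le\mathcal E_T(v,\Theta)\le Ce^{-cT}$.*

For $p>D$, some directions of $\epsilon$ leave every transition unchanged. Theorem 2 still applies to $Z$.

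Part (b) includes the range $n^2|A|<p\le D$. There every policy has a nontrivial blind subspace, because each pair reveals at most $n$ directions. In particular, the covers used by minimal probing (Anonymous, 2026) do not exist.

**Consequence for decisions.** The tipping point need not be near a good policy. The learner can visit it briefly and use what it learns elsewhere.

**Corollary 1** (Logarithmic regret)**.** *In case (b) there is a learner that knows $T$, observes no rewards, and has the following guarantee. For every $\epsilon'\in\Theta$ and every $(\pi,d)$ on the incumbent's branch under $\epsilon'$,*

$$T\,J(\pi,d)-\mathbb E\sum_{t\le T}J(\pi_t,d_t)=O(\log T).$$

*The constant may depend on $\epsilon'$ and $(\pi,d)$.*

The comparator may be randomized, and no margin condition is needed. It can be the best point of the branch whenever that maximum is attained.

## 5 SCOPE

### 5.1 Do both cases occur?

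**Proposition 3** (Both cases are robust)**.** *For all $n\ge2$, $|A|\ge3$, $p\ge1$ and $\gamma\in(0,1)$, there is a nonempty open set of instances that satisfy (R) and have a continuous selection. There is also one whose instances satisfy (R) and have none.*

### 5.2 Discussion and future work

Some restriction on equilibrium selection is needed. If every policy has a regular equilibrium, finitely many local branches cover $\Pi$. An environment free to choose among them can keep the response uniformly Lipschitz in $\epsilon$, and the lower bound of Theorem 3(a) then applies. Inertia matters because it places the jumps at the folds.

The exponential rate also uses the model's exact, noise-free trigger. In a finite population we would expect fluctuations to blur the thresholds. The constants depend on the instance, and we make no claim of computational efficiency. Reaching accuracy $\eta$ may tip the environment $O(\log(1/\eta))$ times, which is acceptable only where resets are affordable. Our proofs need three actions; the two-action case remains open.

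# A Related work

**Performative RL.** The model and the blind subspace are due to Anonymous (2026). Environments with memory appear in Brown et al. (2022) and Rank et al. (2024). Mandal (2026) obtains locally stable mixtures without a sensitivity assumption, and Mahrous and Di Pietro (2026) show how strong feedback can amplify decentralized learners' losses. These two works concern stability and loss, whereas we determine the rate of identification.

**Thresholds and bifurcations.** Exponentially accurate noisy bisection is classical (Burnashev and Zigangirov, 1974), and we use the backtracking walk of Feige et al. (1994). Formula (2) is the standard sensitivity formula for a fold (Dobson, 1992). Assumption (I) is a form of the delay convention of catastrophe theory (Poston and Stewart, 1978), and the use of transversality for equilibria follows Debreu (1970).

Lu et al. (2006) and Szép et al. (2021) fit parameters to bifurcation diagrams numerically. Beer et al. (2026) and Yu and Qiao (2026) study information near bifurcations, and both caution that high sensitivity need not give accurate estimates. Multiple equilibria also aid identification in games (de Paula and Tang, 2012). What we add is the proof that one local piece of a fold surface determines every transition parameter, and the resulting classification of minimax rates.

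# B Proofs

A policy direction is an array $u$ with $\sum_au(s,a)=0$ for every $s$. Replace $P_{sa}(d)$ by a free probability vector $P_{sa}$ in $\partial_\pi\Psi$ and $\partial_\pi h_V$. This gives linear maps $L=(L_1,L_2)$ and $\ell_V$ on policy directions:

$$
\begin{aligned}
L_1u&=\gamma\sum_{s,a}u(s,a)\,d(s)P_{sa},\\
(L_2u)(\xi)&=\gamma\sum_{s,a}u(s,a)\big[\xi(s)\lambda^\top P_{sa}+d(s)\lambda^\top F(P_{sa})Z_{sa}\xi\big],\\
\ell_Vu&=\gamma\sum_{s,a}u(s,a)\,d(s)\lambda^\top F(P_{sa})V_{sa}d.
\end{aligned}
$$

Their entries are polynomials in $(d,\lambda,P)$ and do not involve $\pi$. We write $P_\pi$ for the state transition matrix of $\pi$.

### B.1 Supporting lemmas

**Lemma 1** (Freeing the kernel)**.** *Let $Z$ have independent slopes. Suppose a polynomial $Q(d,P)$ satisfies $Q(d,P(d))=0$ on a nonempty open subset of the simplex. Then $Q(d,P)=0$ for all distributions $d$ and all kernels $P$.*

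*Proof.* Write $P_{sa}(i)=z_{sai}/\sum_kz_{sak}$ with $z_{san}=1$. Clearing denominators turns $Q$ into a finite sum $\sum_mc_m(d)z^m$ with polynomial coefficients. At $P=P(d)$, each monomial $z^m$ is the exponential of an affine function of $d$. By independence of the slopes, distinct monomials have distinct linear parts on $X$.

Such exponentials are linearly independent over polynomials. Indeed, on a generic line their rates are distinct, and the functions $x^ke^{\alpha x}$ are linearly independent on any interval. Hence every $c_m$ vanishes on the simplex. This proves the claim for kernels with full support, and continuity gives the rest. □

**Lemma 2** (Isolating a pair)**.** *Fix $(s_0,a_0)$. There are deterministic rows $P_{sa}$, for $(s,a)\ne(s_0,a_0)$, with the following property. For every $Z$, every $d>0$ and every $\lambda$ with $\lambda_1\neq\lambda_2$, the map $L$ is onto when restricted to $\{u:u(s_0,a_0)=0\}$.*

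*Proof.* At every state, let one remaining action lead to state 1 and another to state 2. The $n-1$ states other than $s_0$ each have a third action. Use these to reach each of the states $3,\dots,n$, and assign any other rows arbitrary deterministic successors. On all these rows $F(P_{sa})=0$.

Suppose $(\mu,\xi)\in X\times X$ annihilates the range of the restricted map. Then at each state, $d(s)\mu^\top P_{sa}+\xi(s)\lambda^\top P_{sa}$ is constant over the remaining actions. In particular,

$$d(s)(\mu_1-\mu_2)+\xi(s)(\lambda_1-\lambda_2)=0\quad\text{for all }s.$$

Summing over $s$ gives $\mu_1=\mu_2$, and hence $\xi=0$. The third actions now give $\mu_i=\mu_1$ for all $i$. Since $\mu\in X$, we get $\mu=0$. □

Let $E^\circ$ be the part of $E$ over policies with full support.

**Lemma 3** (Genericity)**.** *For almost every instance:*

*(i) $E^\circ$ is an $N$-dimensional manifold, dense in $E$, and every point of $E$ has a neighbourhood whose intersection with $E^\circ$ is connected.*

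*(ii) $\partial_\pi G$ is onto on a dense subset of $E^\circ$.*

*(iii) Nondegenerate folds are dense among the singular equilibria. The other singular equilibria in $E^\circ$ form a relatively closed set $\Sigma$ of Hausdorff dimension at most $N-2$.*

*Proof.* We use parametric transversality (Guillemin and Pollack, 1974, Chapter 2): if $0$ is a regular value of a smooth map of a variable and a parameter jointly, then for almost every parameter it is a regular value in the variable alone. In that situation, a null subset of the joint zero set is also null in almost every fibre. This follows from Fubini's theorem in local product coordinates for the projection to the parameter.

*Charts.* Let the instance vary, and use $P=P(d)$ as a variable in place of $P_0$. This is an analytic change of coordinates. Equation (1) can be solved for $\rho$. The equation $\lambda^\top\partial_dG=0$ becomes

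$$
(\gamma P_\pi-I)\lambda+\gamma\sum_j\epsilon_jb_j\phi_j\in\mathbb R\mathbf 1,\qquad
b_j=\sum_{s,a}d(s)\pi(a\mid s)\lambda^\top F(P_{sa})B_j(s,a,\cdot). \tag{3}
$$

Some $\epsilon_jb_j$ is nonzero. Otherwise $(I-\gamma P_\pi)\lambda$ would be constant, so $\lambda$ would be constant, which is impossible for a unit vector in $X$. Where $\epsilon_jb_j\ne0$, equation (3) gives the centred part of $\phi_j$ as a rational function of the other variables, and it does not involve $\rho$. Thus $0$ is a regular value of both $G$ and $\Psi$, even with $\pi$ held fixed.

*Faces.* Apply transversality with $\pi$ restricted to each relatively open face of $\Pi$. For almost every instance, $\{G=0\}$ and $K=\{\Psi=0,\ \|\lambda\|=1\}$ are then analytic manifolds near their points over $\Pi$, of dimensions $N$ and $N-1$. At each such point, the action probabilities that vanish there form part of a local coordinate system. This proves (i). It also shows that the part $K^\circ$ of $K$ over policies with full support is dense in the part over $\Pi$.

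On the joint zero set of $G$, the variables $(d,P)$ are among the free coordinates. By Lemma 2, some maximal minor of $L_1$ is a nonzero polynomial in them. Its zero set is null, which gives (ii).

*Folds.* Let $\xi_1,\dots,\xi_{n-1}$ be the columns of the adjugate of $\partial_dG$ in a basis of $X$, and put

$$\beta=\det(LL^\top)\sum_i\big(\lambda^\top\partial_d^2G[\xi_i,\xi_i]\big)^2 .$$

A point of $K^\circ$ is a nondegenerate fold exactly when $\beta\ne0$. In the chart where $\epsilon_jb_j\neq0$, the function $\beta$ is rational in the free coordinates. We show that for each fixed $\lambda$ with $\lambda_1\ne\lambda_2$, it is not identically zero. For this algebraic purpose we may use deterministic rows and ignore the positivity of $\rho$.

Take the rows from Lemma 2, so that $\det(LL^\top)\neq0$. Choose $P_{s_0a_0}$ with full support such that $\lambda$ has variance $m_2>0$ and third central moment $m_3\ne0$ under it. Set $\epsilon_j=1$ and $B_j(s_0,a_0,\cdot)=\lambda$, and set every other row of every $B_k$ to zero. With $\alpha=\pi(a_0\mid s_0)>0$ we have $b_j=\alpha d(s_0)m_2\ne0$, and

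$$\partial_dG\,\xi=-(I-\gamma P_\pi^\top)\xi+\gamma\alpha d(s_0)F(P_{s_0a_0})\lambda\,\langle\phi_j,\xi\rangle .$$

The kernel is nontrivial by (3). It is therefore spanned by

$$\xi=\gamma\alpha d(s_0)(I-\gamma P_\pi^\top)^{-1}F(P_{s_0a_0})\lambda,$$

which satisfies $\langle\phi_j,\xi\rangle=1$. Differentiating once more gives

$$\lambda^\top\partial_d^2G[\xi,\xi]=\gamma\alpha\big(2\xi(s_0)m_2+d(s_0)m_3\big).$$

Since $\xi=O(\alpha)$, this is nonzero for small $\alpha$.

Hence $\{\beta=0\}$ is null in the joint zero set, and so it is null in $K^\circ$ for almost every instance. This proves the density claim. A null zero set of an analytic function has codimension at least one, so here its dimension is at most $N-2$. Its projection is $\Sigma$, which is relatively closed because the sphere of $\lambda$ is compact. □

**Lemma 4** (Routes)**.** *Assume (R) and (I), and let $(\pi,d)\in\Omega$. There is a finite sequence of policies, beginning with $\pi_0$ and ending with $\pi$, with the following property. For all $Z'$ near $Z$ and after any history, deploying it leads to a regular equilibrium $d(Z')$ that is smooth in $Z'$ and satisfies $d(Z)=d$.*

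*Proof.* Deploying $\pi_0$ resets the environment, by uniqueness. The set $\Omega$ is locally homeomorphic to $\Pi$, so it is path connected. Cover a path from $(\pi_0,d_0)$ to $(\pi,d)$ by finitely many implicit-function neighbourhoods with convex policy domains. Subdivide the path so that each piece lies in one of them. For $Z'$ near $Z$, the local solutions persist and agree at the subdivision points. By (I), the environment follows them. □

### B.2 Proof of Proposition 1

Let $w$ be the coordinate of $d-d^*$ along $\xi$. Since $\partial_dG$ has corank one, the components of (1) orthogonal to $\lambda$ can be solved for the other coordinates of $d$. One scalar equation $g(w,\pi,Z')=0$ remains, and a root is regular exactly when $g_w\neq0$. At the fold,

$$g=g_w=0,\qquad g_{ww}=\lambda^\top\partial_d^2G[\xi,\xi],\qquad\partial_\pi g=\lambda^\top\partial_\pi G.$$

By (F1) and (F2), we can choose the sign of $\lambda$ and a direction $e$ so that $g_{ww}>0$ and $\partial_\pi g\,e>0$. Locally, $g$ is then strictly convex in $w$, and $\min_wg$ is smooth with positive derivative along $e$. The zero of this minimum defines $\tau$, and convexity gives the root counts. Choosing first $\delta$, then $b$, and then $Y$ and $\mathcal U$ small enough proves (i).

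For (ii), differentiate (1) in the direction $V$ along the singular solutions over $y+\tau(y,Z')e$, and multiply by $\lambda^\top$. The term containing the derivative of $d$ vanishes, and $\lambda^\top\partial_ZG\,V=h_V$. □

### B.3 Proof of Theorem 1

Suppose $\partial_Z\tau(y,Z)V=0$ for all $y$ near $\pi^*$. We show that $V=0$. By Proposition 1, $h_V$ vanishes at every zero of $\Psi$ near $(\pi^*,d^*,\lambda^*)$. By homogeneity we may drop the normalization of $\lambda$.

*Eliminating the policy.* Fix $(d,\lambda)$ near $(d^*,\lambda^*)$. The map $\Psi$ is affine in $\pi$, and its linear part $L$ is onto by (F2). Its zeros near $\pi^*$ therefore form a nonempty open piece of a translate of $\ker L$. The affine function $h_V$ vanishes on that piece, so $\ell_V$ vanishes on $\ker L$. Hence

$$\operatorname{rank}\begin{bmatrix}L\\ \ell_V\end{bmatrix}\le2(n-1) \tag{4}$$

at $P=P(d)$, for all such $(d,\lambda)$. Applying Lemma 1 to the minors of order $2n-1$ shows that (4) holds for these $(d,\lambda)$ and *every* kernel $P$.

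*Isolating a pair.* Fix $(s_0,a_0)$ and suppose $\lambda_1\ne\lambda_2$. Take $P_{s_0a_0}$ uniform, and take the other rows from Lemma 2. Then $F=0$ on those rows, while $F(P_{s_0a_0})=I/n$ on $X$. So

$$\ell_Vu=\frac{\gamma}{n}\,d(s_0)\,u(s_0,a_0)\,\lambda^\top V_{s_0a_0}d.$$

On $\{u(s_0,a_0)=0\}$, the map $L$ already has rank $2(n-1)$ and $\ell_V$ is zero. Thus (4) forces $\lambda^\top V_{s_0a_0}d=0$. The admissible $\lambda$ span $X$, the admissible $d$ span $\mathbb R^n$, and the columns of $V_{s_0a_0}$ lie in $X$. Hence $V_{s_0a_0}=0$. The pair was arbitrary, so $V=0$.

The covectors $\partial_Z\tau(y,Z)$ therefore span $\mathcal Z^*$. Choose a basis among them and apply the inverse function theorem. □

### B.4 Proof of Proposition 2

A nontrivial integer relation among the slopes reads $\sum_j\epsilon_j\,m(B_j)\phi_j\in\mathbb R\mathbf 1$, for a nonzero linear functional $m$. This is a proper algebraic condition, and there are countably many such relations. So the slopes are independent almost everywhere. Tensors of the form $B_j\otimes\phi_j$ span $\mathcal Z$, so almost every choice of $p\le D$ of them is linearly independent. This gives injectivity.

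Now assume (R) and the conclusions of Lemma 3. The set $\Omega$ is open in $E$, and its projection to $\Pi$ is a local homeomorphism. If $\Omega$ is closed, it is compact, and the projection is a covering of $\Pi$. The fibre over $\pi_0$ is one point, so (a) holds.

Otherwise the closure of $\Omega$ contains a singular equilibrium. Let $U$ be the connected part of $E^\circ$ near it given by Lemma 3(i). Then $U$ meets $\Omega$, and $U$ contains a nondegenerate fold by Lemma 3(iii). A closed set of codimension at least two does not disconnect a connected manifold. So there is a path in $U\setminus\Sigma$ from $\Omega$ to that fold. Its first singular point is a tipping point.

Any continuous selection passes through $(\pi_0,d_0)$. By local uniqueness at regular equilibria, it follows the path leading to the tipping point, and by continuity it reaches that point. But by Proposition 1, arbitrarily close policies have no equilibrium within $3\delta$ of it. So no continuous selection exists, and (b) holds. □

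### B.5 Proof of Theorem 2

First let $\mathcal C=\{Z\}$. Take $y_1,\dots,y_D$ from Theorem 1. The path to the tipping point ends along one of the two sheets in Proposition 1, so that sheet lies in $\Omega$. Lemma 4 gives routes to its points over the policies $y_i-be$. Let $\mathcal U$ be a closed ball about $Z$ on which these routes work and the threshold map has a Lipschitz inverse.

*One trial.* Let $\tau_i$ be the true threshold on line $i$. If $x<\tau_i$, inertia keeps the environment on the sheet, within $\delta$ of $d^*$. If $x>\tau_i$, every equilibrium is at least $3\delta$ from $d^*$.

While the policy is held, the equilibrium is fixed, and the first transitions are independent with law $\rho(s)P_\pi(s,s')$. The occupancy $d=(1-\gamma)(I-\gamma P_\pi^\top)^{-1}\rho$ is Lipschitz in $P_\pi$. A fixed number of rounds therefore estimates it with error below $\delta$, with probability at least $11/12$. So for $x\neq\tau_i$, a trial of constant length compares $x$ with $\tau_i$ correctly with conditional probability at least $11/12$.

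*Bisection.* Draw $\omega$ uniformly from $[0,b/2]$, and use the infinite dyadic tree on $[-b/2-\omega,\ b-\omega]$. This interval contains $\tau_i$, and almost surely no dyadic point equals $\tau_i$. At each step, run trials at the two endpoints and the midpoint of the current interval. If the answers place $\tau_i$ outside it, move to the parent, or stay if at the root. Otherwise move to the indicated child.

Let $h$ be the current depth, and let $g$ be the depth of the deepest ancestor containing $\tau_i$, counting the current interval itself. The potential $2g-h$ rises by one when all three answers are correct, which has conditional probability at least $3/4$. It always changes by at most one. By the Azuma–Hoeffding inequality, after $k$ steps

$$g\ge2g-h\ge k/4$$

with probability at least $1-e^{-k/32}$. The current midpoint is then within $2b\cdot2^{-k/4}$ of $\tau_i$.

Divide the deployments equally among the $D$ thresholds, so that $k$ is proportional to $T$. Output a tensor in $\mathcal U$ whose thresholds are closest to the estimates. The Lipschitz inverse gives the stated bound.

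*Compact sets.* By (F2), $\partial_\pi G$ is onto near the fold, so the occupancy is a submersion of the policy on the sheet. The sheet therefore contains $n$ policies with full support whose occupancies are linearly independent. Shrink each ball so that this persists, together with routes to these policies. Cover $\mathcal C$ by finitely many of the concentric open balls of half the radius, and let $\mathcal U$ now be their union.

Spend half the budget following all of these routes, holding each final policy for a number of rounds proportional to $T$. Whichever equilibrium $d$ results, the transition frequencies estimate $d$ and the centred logits $Z_{sa}d$ to any fixed tolerance, with exponentially small failure probability. The routes of a ball containing the truth ensure that the pooled occupancies span $\mathbb R^n$, with least singular value bounded below. Least squares therefore estimates $Z$ to any fixed tolerance. This selects one of the full balls that contains the truth. Run its search with the remaining budget. □

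### B.6 Proof of Theorem 3

Proposition 2 matches the two cases with its alternatives.

*(a), lower bound.* By compactness and the implicit function theorem, the regular selection extends to a smooth map $d(\pi,\epsilon')$ on $\Pi\times\Theta$. By (I), the environment never leaves it. Logits and mean rewards are thus Lipschitz in $\epsilon'$, uniformly in $\pi$. By the chain rule for relative entropy, the laws of any learner's data under $\epsilon$ and $\epsilon+hv$ have divergence at most $C_1Th^2$. Take $h=c_1T^{-1/2}$, with $c_1$ small enough that both parameters lie in $\Theta$ and the total variation distance is at most $1/2$. Under one of them, the error along $v$ is at least $h/2$ with probability at least $1/4$.

*(a), upper bound.* By Lemma 3(ii), the selection is a submersion at some policy with full support. So there are $n$ such policies whose occupancies $d^1,\dots,d^n$ are linearly independent throughout a small $\Theta$. Their first-step laws smoothly determine the vectors $d^i$ and $Z_{sa}d^i$. These determine $Z$, and hence $\epsilon'$, with a Lipschitz inverse on $\Theta$. Deploy each policy $\lfloor T/n\rfloor$ times, and output the parameter whose first-step laws are closest to the empirical ones. The expected error is $O(T^{-1/2})$.

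*(b), upper bound.* Apply Theorem 2 and invert the injective affine map $\epsilon'\mapsto Z$.

*(b), lower bound.* Fix a learner and, for each parameter, a deterministic environment obeying (I). Let $Q$ be the law of the interaction when all successors are uniform and all rewards are $\mathcal N(0,\sigma_r^2)$. Let $R$ bound the mean rewards over $\Theta$ in absolute value. Each of the $HT$ factors in the likelihood ratio has conditional second moment at most $n\,e^{R^2/\sigma_r^2}$ under $Q$. So $\mathbb E_Q(d\mathbb P_{\epsilon'}/dQ)^2\le e^{C_2T}$.

Take $M=\lceil4e^{C_2T}\rceil$ parameters in $\Theta$ spaced $c_2/M$ apart along $v$. The events that the estimate along $v$ is strictly within $c_2/(2M)$ of each are disjoint, so one has $Q$-probability at most $1/M$. By Cauchy–Schwarz, its probability under its own parameter is at most $1/2$. The expected error there is at least $c_2/(4M)$. □

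### B.7 Proof of Corollary 1

By Theorem 2 and Markov's inequality, $O(\log T)$ rounds give $\|\hat\epsilon-\epsilon'\|\le1/T$ with probability at least $1-1/T$. Consider all sequences of $\lceil\log T\rceil$ policies beginning with $\pi_0$. Score each by the infimum of its final value over environments obeying (I) and parameters in $\Theta$ within $1/T$ of $\hat\epsilon$. Deploy a sequence whose score is within $1/T$ of the supremum, and hold its last policy.

For large $T$, the route to $(\pi,d)$ from Lemma 4, padded by repetition, is a candidate. On the good event its score is at least $J(\pi,d)-O(1/T)$, by smoothness. The value of the held policy is then at least $J(\pi,d)-O(1/T)$ as well. Values are bounded, so the initial rounds cost $O(\log T)$. The holding phase and the bad event each cost $O(1)$. □

### B.8 Proof of Proposition 3

At $\epsilon=0$, every policy has a unique and regular equilibrium. By compactness this persists for nearby instances, which gives the first open set.

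For the second, write $q=d(1)$ and $q_0=(1-\gamma)\rho(1)+\gamma/2$, and let $\sigma$ be the logistic function. From every state, let actions 1, 2 and 3 lead to state 1 with probabilities

$$0.1,\qquad0.9,\qquad\sigma\big(12(q-q_0)/\gamma\big).$$

This is an instance of the model. Take $\phi_1$ to be the indicator of state 1, and let $B_1$ be its centred version on action 3 and zero elsewhere. Set $\epsilon_1=12/\gamma$ and all other $\epsilon_j=0$, and choose $P_0$ to match. Let $\pi_0$ always play action 1. Its kernel does not depend on $d$, so (R) holds.

Equation (1) gives $q=q_0+\gamma(\bar P-1/2)$, where $\bar P$ is the occupancy-weighted probability of moving to state 1.

- Always playing action 1 gives $q=q_0-0.4\gamma$. No mixture of actions 1 and 3 has an equilibrium with $q=q_0-\gamma/4$, since there $\bar P\le0.1<1/4$.
- Always playing action 2 gives $q=q_0+0.4\gamma$. No mixture of actions 2 and 3 has an equilibrium with $q=q_0+\gamma/4$, since there $\bar P\ge0.9>3/4$.

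At the policy that always plays action 3, a continuous selection would therefore have both $q<q_0-\gamma/4$ and $q>q_0+\gamma/4$. So none exists. The argument uses only the absence of equilibria from certain compact sets. That absence, like (R), persists for all nearby instances. □
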